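# Truthful Multi-Parameter Bandit Mechanisms via Filtered Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *bandit mechanisms*, in which a principal learns which of $K$ arms is best over $T$ rounds while strategic agents privately know what the outcomes are worth. The standard example is a pay-per-click auction. If an advertiser may own several ads, then to our knowledge no exactly truthful, prior-free mechanism with sublinear regret was known, a problem that goes back to Babaioff, Kleinberg and Slivkins (2013). We give one with regret $O(\sqrt{KT}\log^{5/2}T)$, which is optimal up to the logarithmic factor even without incentives. It passes posterior samples through a filter that makes the expected allocation the gradient of a convex function. The analysis covers arbitrary bounded valuations over random outcomes.

## 1. Introduction

A principal repeatedly chooses among alternatives whose outcomes are random. She can learn the outcome distributions by experimenting, but their value is known only to self-interested agents. In an ad auction, for instance, the platform observes clicks and each advertiser knows his value per click. Bids then influence both what is displayed and what is learned. How much welfare must the principal give up to make honest bidding optimal?

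When each advertiser has one ad, truthfulness amounts to monotonicity, and regret of order $\sqrt T$ is attainable (Babaioff et al. 2015). The general problem combines three features that have not been handled together.

**Multi-dimensional private types.** An advertiser with several ads can misreport their relative values. To prevent this, his expected allocation must be the gradient of a convex function of his bids. This imposes equality constraints, which even a small estimation error can violate.

**No prior.** Agents may know the click rates better than the principal does, so truthfulness must hold for every vector of click rates.

**A hard horizon.** Every sample is itself an allocation that agents care about, and at most $T$ samples can be taken.

**Main contributions.** We construct an exactly truthful mechanism with regret $O(\sqrt{KT}\log^{5/2}T)$ (Theorem 2). This determines the optimal regret of multi-parameter bandit mechanisms up to a logarithmic factor.

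Our starting point is *filtered posterior sampling*, introduced by Kalvit, Slivkins and Gur (2024) for incentivized exploration. Their principal draws a model from the posterior and passes it through a fixed map, which can be tailored to private types. Their analysis combines an exact distributional identity with the closeness of the sample to the truth.

We follow this plan, using a fictitious Gamma prior. Conjugacy supplies an identity that holds at every true model: if the winning arm is weighted by the ratio of its posterior sample to its posterior mean, the expected allocation is exactly a gradient. A second, slight reweighting makes the underlying function convex up to a negligible defect (Theorem 1).

Evaluating this filter requires many samples of every arm, including bad ones. We therefore evaluate it only on arms that survive elimination. The resulting bias has an unbiased estimator that is small in *every* realization, so a rare audit can cancel it exactly.

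**Additional results.** The payments can be kept of order $T$ in every realization, with individual rationality holding in expectation. We also obtain a truthful one-shot mechanism that loses at most $\gamma$ in welfare and uses a fixed budget of $\tilde O(K/\gamma^2)$ samples. Unfiltered Thompson Sampling is not truthful under any payments.

**Organization of the paper.** The model is in §2, the main results in §3, and further corollaries in §4. Thompson Sampling is treated in §5. The appendices contain the proofs.

### 1.1. Related work

Bandit mechanisms were introduced by Babaioff et al. (2014) and Devanur and Kakade (2009), who proved $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every click realization. Three later papers are closest to ours.

- Babaioff et al. (2015) attain $\tilde O(\sqrt{KT})$ regret by randomizing, with one ad per agent. We borrow their payment format, in which agents pay their bids and occasionally receive a large rebate.
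- Babaioff et al. (2013) pose the multi-parameter problem. They show that a rule that is truthful for every click realization essentially cannot use the bids. For truthfulness in expectation, which is our notion, they give a rule that improves on displaying a random ad. It does not yield sublinear regret.
- Dughmi et al. (2021) obtain exact truthfulness from sample access by simulating exponential weights with Bernoulli factories. Their samples are not allocations, and their number is random and unbounded. This cannot be reproduced exactly in $T$ rounds, where expected allocations are polynomials in the click rates.

Other work assumes a common prior (Bergemann and Välimäki 2010) or obtains approximate truthfulness (Kandasamy et al. 2023). The incentive properties of posterior sampling were studied, under a common prior and without money, by Sellke and Slivkins (2021) and Kalvit et al. (2024).

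We use several standard ideas: convex potentials for truthfulness (Rochet 1987), perturbed leaders as gradients of smoothed maxima (Abernethy et al. 2014), successive elimination (Even-Dar et al. 2006), conditioning on a sufficient statistic, and randomized telescoping (Rhee and Glynn 2015).

## 2. Model: Bandit Mechanisms

**Game protocol.** There are $K\ge2$ arms, $T\ge K$ rounds, and finitely many agents, indexed by $h$. A *model* assigns to each arm $i$ a distribution $D_i$ on an outcome space $\mathcal O$. Agent $h$ has a private *type* $x_h:[K]\times\mathcal O\to[0,1]$ in a known set $\mathcal X_h$. We normalize so that $\sum_h x_h\le1$ pointwise for every type profile.

> **Figure 1. Protocol: bandit mechanism**
>
> 1. Nature fixes the model, which the principal does not know.
> 2. Each agent $h$ reports some $b_h\in\mathcal X_h$.
> 3. In each round, the principal either skips or plays an arm $i$. A play yields a fresh outcome $o\sim D_i$, which she observes and which is worth $x_h(i,o)$ to agent $h$. A skip is worth zero.
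> 4. The principal charges payments. Utility is total value minus payment.

Skips are allowed, as in Babaioff et al. (2013).

**Objectives.** Let $\nu(x)\in[0,1]^K$ have coordinates $\mathbb E_{o\sim D_i}[x(i,o)]$, and let $v=\sum_h\nu(x_h)$. *Regret* is $T\max_i v_i$ minus the agents' expected total value under honest reports.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if honest reporting maximizes each agent's expected utility, for every model, every type and all reports of the others. It is *normalized* if expected payments are nonnegative and an honest agent's utility is nonnegative in every realization.

**The learning problem: Bernoulli bandits.** After a play of arm $i$ with outcome $o$, the principal draws $U$ uniformly from $[0,1]$ and records the bit
$$\mathbf 1\Big\{U\le\tfrac12+\tfrac12\textstyle\sum_h b_h(i,o)\Big\}.$$
The successive bits $Y_{i,1},Y_{i,2},\dots$ form the *tape* of arm $i$, which we regard as drawn in advance. They are i.i.d. with mean $z_i$, where
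$$z=\tfrac12\mathbf 1+\tfrac12\textstyle\sum_h\nu(b_h)\ \in\ \mathcal Z:=[\tfrac12,1]^K.$$
Omitting $b_h$ from the sum, with the same $o$ and $U$, gives tapes $Y^{-h}\le Y$ with means $z^{-h}$.

**Lemma 1 (Convex potentials).** *Suppose the vector of expected play counts equals $\nabla\Phi(z)$, for a fixed polynomial $\Phi$ that is convex on $\mathcal Z$. Charge agent $h$ his reported value for the realized outcomes, minus a rebate with mean $2(\Phi(z)-\Phi(z^{-h}))$. Then the mechanism is truthful, and expected payments and honest expected utilities are nonnegative. If rebates are always nonnegative, the mechanism is normalized.*

## 3. Filtered Posterior Sampling: Main Results and Corollaries

**Primitives.** Given positive integers $n$ and $\Lambda$, put
$$\rho=64\Lambda,\qquad a=\rho^2n,\qquad d=3\sqrt{\Lambda/n},\qquad r=\rho d,\qquad \delta=e^{-\Lambda/2}.$$
We always assume
$$r\le1/16\qquad\text{and}\qquad Kn\delta\le1. \tag{1}$$
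Define an increasing convex function $\psi$ by $\psi(0)=0$ and
$$\psi'(y)=1-3r+r\min\{\max\{y,0\},2\}\ \in[1-3r,\,1-r].$$

**The filter.** A Poisson$(n)$ number of bits from tape $i$ contains Poisson$(nz_i)$ ones. If this count is $S_i$, the improper prior with density $z_i^{a-1}$ on $(0,\infty)$ yields a Gamma posterior with shape $a+S_i$ and rate $n$. Thus $X_i$ below is a posterior sample with the common offset $a/n$ removed, and $R_i$ is the ratio of the sample to the posterior mean.

> **Figure 2. Filtered posterior sampling at precision $n$**
>
> 1. For each arm, draw $M_i\sim\mathrm{Poisson}(n)$. Let $S_i$ be the sum of its first $\min\{M_i,2n\}$ bits, and let $\hat z_i=S_i/n$.
> 2. Draw independent $G_i\sim\mathrm{Gamma}(a+S_i,1)$. Put $X_i=(G_i-a)/n$ and $R_i=G_i/(a+S_i)$.
> 3. Let $I=\arg\max_iX_i$, and define
> $$W_i=\psi'(X_i)\,R_i\,\mathbf 1\{I=i\}\,\mathbf 1\{M_i<2n,\ \max_jM_j\le2n\}.$$
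> 4. Output the allocation $w=\mathbb E[W\mid M,S]$.

The associated potential is defined by
$$\varphi=\psi(\max_iX_i)\,\mathbf 1\{\max_jM_j\le2n\},\qquad f_n(Y)=\mathbb E[\varphi\mid Y],\qquad \Phi_n(z)=\mathbb E[f_n(Y)].$$
The function $f_n$ is nondecreasing and reads only the first $2n$ bits of each tape. Hence $\Phi_n$ is a polynomial.

**Theorem 1 (General guarantee).** *Under (1), the following hold for all $z\in\mathcal Z$.*

1. *In every realization, $w\ge0$ and $\sum_iw_i\le1$.*
2. *$\mathbb E[w]=\nabla\Phi_n(z)$.*
3. *$\nabla^2\Phi_n(z)\succeq-5K^2n\delta\cdot\mathrm{Id}$.*
4. *With $u=2z-\mathbf 1$, we have $u\cdot\nabla\Phi_n(z)\ge\max_iu_i-11r$.*

**Remark 3.1.** Nobody needs to believe the prior. Every statement holds at each fixed $z$.

### 3.1. Near-optimal regret

Let $\Lambda$ be the least power of two with $\Lambda\ge20\ln T$, so that $\delta\le T^{-10}$. Define
$$n_\ell=4^\ell\cdot2304\rho^2\Lambda\quad(\ell\ge0),\qquad 2^J=8\rho.$$
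A subscript $\ell$ refers to Figure 2 at precision $n_\ell$. In particular, $r_\ell=2^{-\ell}/16$. All levels share the same tapes and use independent Poisson draws. For a set $B$ of arms, $w^B_\ell$ denotes the allocation when the maximum defining $I$ is restricted to $B$. It needs only the tapes in $B$.

Let $L\ge0$ be the largest integer with
$$2Kn_J+\sum_{\ell=0}^L12Kn_{\ell+J}\le T.$$
If there is none, the mechanism skips every round and charges nothing. Otherwise put $T_\ell=12Kn_{\ell+J}$ for $\ell<L$, and choose $T_L$ so that $2Kn_J+\sum_{\ell\le L}T_\ell=T$. Finally, let $m=2n_L$ and $\varepsilon=\sqrt{K/T}$.

> **Figure 3. Allocation rule**
>
> *Regular branch (probability $1-\varepsilon$).*
>
> 1. Start with $B_0=[K]$. For $\ell=0,\dots,L$, play each arm of $B_\ell$ until it has $2n_\ell$ plays in total, and set
> $$B_{\ell+1}=\{i\in B_\ell:\ \hat z_{\ell,i}\ge\max_{j\in B_\ell}\hat z_{\ell,j}-3r_\ell\}.$$
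> 2. Let $c_i$ be the number of plays of arm $i$ so far. Its target is $\hat A_i=2n_J+\sum_\ell T_\ell\,w^{B_\ell}_{\ell,i}$.
> 3. If $\hat A_i\ge c_i$ for all $i$, then in each remaining round play arm $i$ with probability $(\hat A_i-c_i)/(T-\sum_jc_j)$, and skip with the remaining probability. Otherwise skip all remaining rounds.
>
> *Audit branch (probability $\varepsilon$).*
>
> 1. Play every arm $m$ times, and let $s_i$ be the number of ones on tape $i$.
> 2. Reserve three more rounds for each arm $i$. Play it in each of them with probability
> $$\tfrac13\Big(1+\tfrac{1-\varepsilon}{\varepsilon}\,e_i(s)+\tfrac{s_i}{m}\Big),$$
> with $e$ defined in (2). Skip all other rounds.

From now on $Y$ denotes the first $m$ bits of every tape, and $M$ all the Poisson draws. Let $\tilde N(Y,M)$ be the conditional expected play counts of the regular branch. This is $\hat A$ if the test in its third step succeeds, and $c$ otherwise. Define
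$$A(Y,M)=2n_J\mathbf 1+\sum_\ell T_\ell\,w_\ell,\qquad e(s)=\mathbb E\big[A-\tilde N\ \big|\ \text{the tapes have sums } s\big]. \tag{2}$$
Given their sums, the tapes are uniformly random arrangements. So $e$ is a known function that does not depend on $z$.

**Payments.** Each agent pays his reported value for the realized outcomes. In the audit branch only, agent $h$ receives the rebate $(2/\varepsilon)(F(Y)-F(Y^{-h}))$, where
$$F(Y)=(1-\varepsilon)\Big(2n_J\sum_iY_{i,1}+\sum_\ell T_\ell f_{n_\ell}(Y)\Big)+\varepsilon\sum_i\Big((m+1)Y_{i,1}+\tfrac12Y_{i,1}Y_{i,2}\Big).$$

**Theorem 2.** *This mechanism is well defined, truthful and normalized. For every model and type profile, its regret is $O(\sqrt{KT}\log^{5/2}T)$, with a universal constant.*

**Remark 3.2.** We have not optimized the constants or the logarithmic factor, and we make no claim about running time.

### 3.2. Pay-per-click auctions

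Let the arms be ads, each owned by one agent, and let $o\in\{0,1\}$ indicate a click. The owner of an ad has a private value in $[0,1]$ for each click on it. Other agents receive nothing from that ad.

**Corollary 1 (several ads per advertiser).** *For any assignment of ads to agents, the optimal worst-case regret of a truthful normalized mechanism lies between $\Omega(\sqrt{KT})$ and $O(\sqrt{KT}\log^{5/2}T)$.*

## 4. Filtered Posterior Sampling: Additional Corollaries

### 4.1. Bounded payments

The rebate in Theorem 2 is rare, but it can be of order $T/\varepsilon$. It can be reduced to the order of the total welfare if individual rationality is required only in expectation.

**Corollary 2 (bounded payments).** *There is a truthful mechanism with regret $O(\sqrt{KT}\log^{5/2}T)$ in which every realized payment has absolute value $O(T)$. Expected payments and honest expected utilities are nonnegative.*

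### 4.2. One decision from a fixed sample budget

Suppose the principal first draws samples that do not affect the agents, and then plays at most one arm, once. This is the sample-access setting of Dughmi et al. (2021), with a skip option and a hard limit on the number of samples.

**Corollary 3 (fixed budget).** *For every $\gamma\in(0,1)$, there is a truthful normalized mechanism that always uses $O(K\gamma^{-2}\log^3(K/\gamma))$ samples and has expected welfare at least $\max_iv_i-\gamma$. Its payments are bounded by a universal constant.*

## 5. Posterior sampling without the filter

The natural alternative is Thompson Sampling with independent uniform priors, where a click on ad $i$ counts as a success with probability equal to its bid.

**Proposition 1.** *With one agent, two ads and $T=3$, no payment rule makes this algorithm truthful.*

## Appendix A. Standard facts

Write $\Gamma_k$ for a Gamma$(k,1)$ variable and $g_k$ for its density. Condition (1) implies $n\ge2304\Lambda$ and $K\delta\le1/n\le r/192$. Note also that $\delta^2=e^{-\Lambda}$.

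**Fact 1 (Gamma tails).** If $k\ge3\Lambda$, then $\mathbb P[|\Gamma_k-k|>2\sqrt{k\Lambda}]\le2\delta^2$.

This follows from the bound $\mathbb P[|\Gamma_k-k|\ge\sqrt{2k\Lambda}+\Lambda]\le2e^{-\Lambda}$ for integer $k$ (Laurent and Massart 2000, Lemma 1).

**Fact 2 (Subsampling).** Suppose tape $i$ is either i.i.d. with mean $p$, or a uniformly random arrangement of at least $2n$ bits with average $p$. With probability at least $1-4\delta^2$, both $M_i<2n$ and $|\hat z_i-p|\le d$.

Indeed, the Poisson bound $\mathbb P[|M_i-n|\ge y]\le2e^{-y^2/(2(n+y))}$ gives $|M_i-n|\le2\sqrt{n\Lambda}<n$, except with probability $2\delta^2$. Given such an $M_i$, Hoeffding's (1963) inequality gives $|S_i-pM_i|\le\sqrt{n\Lambda}$, except with probability $2\delta^2$. That inequality holds with or without replacement.

**Fact 3 (Gamma differences).** For Lipschitz $q$ and $k\ge1$,
$$\mathbb E\,q(\Gamma_{k+1})-\mathbb E\,q(\Gamma_k)=\mathbb E\big[(\Gamma_k/k)\,q'(\Gamma_k)\big].$$
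To see this, integrate by parts using $g_{k+1}'=g_k-g_{k+1}$, and then use $g_{k+1}(y)=(y/k)g_k(y)$.

**Fact 4 (Binomial derivative).** With $\Delta H(s)=H(s+1)-H(s)$,
$$\tfrac{d}{dz}\,\mathbb E\,H(\mathrm{Bin}(k,z))=k\,\mathbb E\,\Delta H(\mathrm{Bin}(k-1,z)).$$

**Fact 5 (Noncentral chi-square).** If $S\sim\mathrm{Poisson}(\lambda)$, then $\Gamma_{a+S}$ has the law of $(\sqrt\lambda+\xi)^2+\Gamma_{a-1/2}$, where $\xi\sim N(0,\tfrac12)$ is independent of $\Gamma_{a-1/2}$. Both have Laplace transform $(1+t)^{-a}e^{-\lambda t/(1+t)}$.

## Appendix B. Proof of Theorem 1

### B.1. Main proof

Let $\mathcal E$ be the event that $|X_j-\hat z_j|\le r$ for all $j$. Lemma 2 below collects its properties.

**Part 1.** Nonnegativity is clear. By Lemma 2,
$$\sum_iw_i\le(1-r)\,\mathbb E[\max_jR_j\mid M,S]\le(1-r)(1+r/2+2K\delta)\le1.$$
The same argument applies to $w^B$ for any nonempty $B$.

**Part 2.** Fix $i$, and condition on all variables of the other arms. If some other $M_j$ exceeds $2n$, both $\varphi$ and $W_i$ vanish. Otherwise let $y=\max_{j\ne i}X_j$, and define
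$$H(s)=\mathbb E\,\psi\big(\max\{(\Gamma_{a+s}-a)/n,\ y\}\big).$$
By Fact 3,
$$n\,\Delta H(s)=\mathbb E\big[\psi'(X_i)R_i\mathbf 1\{X_i>y\}\ \big|\ S_i=s\big].$$
Let $\pi_k=\mathbb P[M_i=k]$, so that $k\pi_k=n\pi_{k-1}$. By Fact 4,
$$\frac{\partial}{\partial z_i}\sum_{k=0}^{2n}\pi_k\,\mathbb E\,H(\mathrm{Bin}(k,z_i))=\sum_{k=0}^{2n-1}\pi_k\,\mathbb E\big[n\,\Delta H(\mathrm{Bin}(k,z_i))\big].$$
The sum on the left is the conditional mean of $\varphi$. The sum on the right is the conditional mean of $W_i$. Now average over the other arms, whose law does not involve $z_i$.

**Part 3.** First remove the truncation. Let $\Phi^\infty(z)=\mathbb E\max_i\psi(X_i)$, where now $S_i\sim\mathrm{Poisson}(nz_i)$. Fact 5 couples all values of $z_i$ through
$$X_i(z_i)=z_i+2\theta_i\sqrt{z_i}+\zeta_i.$$
Here $\theta_i\sim N(0,1/(2n))$, and $\zeta_i$ has the law of $(\Gamma_a-a)/n$. The pairs $(\theta_i,\zeta_i)$ are independent across arms and do not depend on $z$. On $[\frac12,1]$,
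$$|X_i'-1|\le\sqrt2|\theta_i|,\qquad |X_i''|\le\sqrt2|\theta_i|.$$
The derivative of $\psi\circ X_i$ is Lipschitz, and almost everywhere
$$(\psi\circ X_i)''\ \ge\ \psi''(X_i)\,(X_i')^2-\sqrt2|\theta_i|. \tag{3}$$

Let $\mathcal H$ be the event that $|\theta_i|\le r/4$ and $|\zeta_i|\le r$ for all $i$. By the Gaussian tail bound and Fact 1, $\mathbb P[\mathcal H^c]\le4K\delta^2$. On $\mathcal H$ we have $X_i\in(0,2)$ and $(X_i')^2\ge1/2$ throughout the interval. The right side of (3) is then at least $r/2-\sqrt2r/4>0$. Off $\mathcal H$, it is at least $-\sqrt2|\theta_i|$.

Put $\kappa=\sqrt2\max_i|\theta_i|\,\mathbf 1_{\mathcal H^c}$. Each function $\psi(X_i(z_i))+\kappa\|z\|^2/2$ is convex, and therefore so is their maximum. By Cauchy–Schwarz,
$$\mathbb E\kappa\le\sqrt{K/n}\,\sqrt{4K\delta^2}\le K\delta.$$
Hence $\Phi^\infty+K\delta\|z\|^2/2$ is convex.

Next we restore the truncation. Let $Q(S)=\mathbb E[\psi(\max_iX_i)\mid S]$. Then
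$$\Phi^\infty(z)-\Phi_n(z)=\mathbb E\big[P_M(z)\,\mathbf 1\{\max_jM_j>2n\}\big],$$
where $P_M(z)$ is the mean of $Q(S)$ for independent $S_i\sim\mathrm{Bin}(M_i,z_i)$.

Increasing $S_i$ by one adds an independent unit exponential to $G_i$. So the first differences of $Q$ lie in $[0,1/n]$, and its second differences lie in $[-1/n,1/n]$. Fact 4 gives $|\partial_i\partial_jP_M|\le M_iM_j/n$, and hence $\|\nabla^2P_M\|\le\|M\|^2/n$. These bounds justify differentiating under the expectation.

Finally, $\mathbb EM_i^4\le16n^4$ and $\mathbb P[\max_jM_j>2n]\le2K\delta^2$. By Cauchy–Schwarz,
$$\|\nabla^2(\Phi^\infty-\Phi_n)\|\le4Kn\sqrt{2K}\,\delta\le4K^2n\delta.$$
Adding the two defects proves the claim.

**Part 4.** With probability at least $1-6K\delta^2\ge1-r$, the event $\mathcal E$ holds and the conclusion of Fact 2 holds for every arm with $p=z_i$. In that case
$$z_I\ge\max_iz_i-2r-2d\ge\max_iz_i-3r,\qquad W_I\ge(1-3r)(1-r/2)\ge1-4r.$$
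Since $u\cdot W\ge0$ always,
$$\mathbb E[u\cdot W]\ge(1-5r)(\max_iu_i-6r)_+\ge\max_iu_i-11r.$$
Part 2 completes the proof. ∎

### B.2. Auxiliary result

**Lemma 2 (Closeness of the posterior sample).** *Conditionally on any $(M,S)$:*

- *(a) $\mathbb P[\mathcal E^c]\le2K\delta^2$, and on $\mathcal E$ we have $|R_j-1|\le r/2$ for all $j$;*
- *(b) $\mathbb E[\max_jR_j\,\mathbf 1_{\mathcal E^c}]\le2K\delta$;*
- *(c) $\mathbb E\max_j|X_j-\hat z_j|\le2r$.*

*Proof.* Each shape $a+S_j$ lies in $[a,2a]$, and $2\sqrt{2a\Lambda}\le nr$. Fact 1 gives the probability bound in (a). On $\mathcal E$, we have $|R_j-1|\le nr/a\le r/2$. Parts (b) and (c) follow from Cauchy–Schwarz on $\mathcal E^c$, using $\mathbb ER_j^2\le2$ and $\mathbb E(X_j-\hat z_j)^2\le2a/n^2\le r^2$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Main proof

Note that $n_J=O(\Lambda^5)$. If $L$ does not exist, then $T<14Kn_J$. Skipping every round has regret at most $T\le\sqrt{14KTn_J}$, as required. Assume from now on that $L$ exists. Condition (1) holds at each level $\ell\le L$, since $K,n_\ell\le T$.

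**Feasibility.** The elimination step uses at most $Km$ rounds, and the audit uses $K(m+3)\le T$. Part 1 of Theorem 1, in its version for $w^B$, gives $\sum_i\hat A_i\le T$. So the probabilities in the regular branch sum to at most one. Lemma 3 below gives $|e_i(s)|\le\varepsilon$, so the audit probabilities lie in $[0,1]$.

**Truthfulness.** By (2), $\mathbb E\,e(s)=\mathbb EA-\mathbb E\tilde N$ for every $z$. The expected play counts are therefore
$$(1-\varepsilon)\mathbb E\tilde N+\varepsilon\big((m+1)\mathbf 1+z\big)+(1-\varepsilon)\mathbb E\,e(s)=(1-\varepsilon)\mathbb EA+\varepsilon\big((m+1)\mathbf 1+z\big).$$
By part 2 of Theorem 1, this equals $\nabla\Phi(z)$, where
$$\Phi(z)=(1-\varepsilon)\Big(2n_J\sum_iz_i+\sum_\ell T_\ell\Phi_{n_\ell}(z)\Big)+\varepsilon\Big((m+1)\sum_iz_i+\tfrac12\|z\|^2\Big).$$
By part 3, the least eigenvalue of $\nabla^2\Phi$ is at least $\varepsilon-5T^4\delta>0$. Thus $\Phi$ is convex.

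We have $\mathbb EF(Y)=\Phi(z)$ and $\mathbb EF(Y^{-h})=\Phi(z^{-h})$, and the branch is chosen independently of the tapes. So the rebate has the mean required by Lemma 1. It is nonnegative because $F$ is nondecreasing and $Y^{-h}\le Y$. The mechanism is therefore truthful and normalized.

**Regret.** Under honest reports, $v=2z-\mathbf 1$ and the expected welfare is $v\cdot\nabla\Phi(z)$. By part 4 of Theorem 1, the regret is at most
$$\varepsilon T+2Kn_J+11\sum_\ell T_\ell r_\ell.$$
The first term is $\sqrt{KT}$. The second is at most $\sqrt{2KTn_J}=O(\Lambda^{5/2}\sqrt{KT})$.

For the third, maximality of $L$ gives $T\le66Kn_{L+J}$, so $T_\ell\le66K4^Jn_\ell$ for every $\ell\le L$. Also, $n_\ell r_\ell=3\rho\sqrt{\Lambda n_\ell}$ doubles with $\ell$, and $K4^Jn_L\le T$. Hence
$$\sum_\ell T_\ell r_\ell=O\big(K4^J\rho\sqrt{\Lambda n_L}\big)=O\big(2^J\rho\sqrt{\Lambda KT}\big)=O(\Lambda^{5/2}\sqrt{KT}).\qquad∎$$

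### C.2. Auxiliary results

**Lemma 3 (The correction is uniformly small).** *For every $s\in\{0,\dots,m\}^K$ and every $i$, we have $|e_i(s)|\le3KT\delta\le\varepsilon$.*

**Lemma 4 (Distant arms can be dropped).** *If every $j\notin B$ has $\hat z_j<\max_{i\in B}\hat z_i-2r$, then $\|w-w^B\|_\infty\le2K\delta$.*

**Lemma 5 (Close arms receive weight).** *Suppose all $M_j<2n$. If $i\in B$ and $\hat z_i\ge\max_{j\in B}\hat z_j-3d$, then $w_i^B\ge1/(5K)$.*

*Proof of Lemma 3.* Condition on $s$. Let $p=s/m$, let $i^*$ maximize $p_i$, and write $p^*=p_{i^*}$. Call a realization *good* if $M_{\ell,i}<2n_\ell$ and $|\hat z_{\ell,i}-p_i|\le d_\ell$ for all $i$ and all $\ell\le L$. By Fact 2, this fails with probability at most $4K(L+1)\delta^2\le K\delta$.

Fix a good realization. Arm $i^*$ is never eliminated, because $2d_\ell\le3r_\ell$.

Suppose arm $j$ is eliminated at a level $k<\ell$. Then $p^*-p_j>3r_k-2d_k\ge4r_\ell$, so $\hat z_{\ell,j}<\hat z_{\ell,i^*}-2r_\ell$. Lemma 4 therefore applies at every level, and $\|A-\hat A\|_\infty\le2KT\delta$.

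We next show that $\hat A\ge c$. Let $\ell\le L$ be the last level with $i\in B_\ell$, so that $c_i=2n_\ell$. If $\ell\le J$, then $c_i\le2n_J\le\hat A_i$. Otherwise put $k=\ell-J$. Since $i$ survived level $\ell-1$,
$$p^*-p_i\le3r_{\ell-1}+2d_{\ell-1}\le8r_\ell=d_k.$$
It follows that $\hat z_{k,i}\ge\max_j\hat z_{k,j}-3d_k$. By Lemma 5, $\hat A_i\ge T_k/(5K)\ge2n_\ell=c_i$.

Thus $\tilde N=\hat A$ in every good realization. In all realizations, $A_i$ and $\tilde N_i$ lie in $[0,T]$. So $|e_i(s)|\le2KT\delta+KT\delta\le3T^{-8}\le\varepsilon$. ∎

*Proof of Lemma 4.* Use the same $G$ for both allocations. On $\mathcal E$ the overall winner lies in $B$, so the two versions of $W$ agree. Off $\mathcal E$, both have coordinates in $[0,\max_jR_j]$. Apply Lemma 2(b). ∎

*Proof of Lemma 5.* Put $\alpha=a+S_i$ and $k=\max_{j\in B}S_j-S_i$, so that $k\le3nd\le nr$. Let $q(y)$ be the conditional probability that $G_j<y$ for all $j\in B\setminus\{i\}$. Since $q$ is nondecreasing,
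$$w_i^B\ge(1-3r)\,\mathbb E[(\Gamma_\alpha/\alpha)\,q(\Gamma_\alpha)]=(1-3r)\,\mathbb E\,q(\Gamma_{\alpha+1})\ge\tfrac{13}{16}\,\mathbb E\,q(\Gamma_\alpha).$$
Every competitor has shape at most $\alpha+k$. By stochastic dominance and symmetry, $\mathbb E\,q(\Gamma_{\alpha+k})\ge1/K$. For $y\le\alpha+2nr$,
$$\frac{g_{\alpha+k}(y)}{g_\alpha(y)}\le(y/\alpha)^k\le\exp(6n^2dr/a)=\exp(54/64)\le e.$$
By Fact 1, $\mathbb P[\Gamma_{\alpha+k}>\alpha+2nr]\le2\delta^2\le1/(4K)$. Therefore $\mathbb E\,q(\Gamma_\alpha)\ge3/(4eK)$. The claim follows because $\frac{13}{16}\cdot\frac3{4e}>\frac15$. ∎

## Appendix D. Remaining proofs

### D.1. Proof of Lemma 1

Each outcome is fresh when its arm is chosen. So an agent of type $x_h$ receives expected value $\nu(x_h)\cdot\nabla\Phi(z)$.

Fix the reports of the others. Let $z$ correspond to the report $b_h$, and $z^*$ to the report $x_h$. Since $\nu(x_h)-\nu(b_h)=2(z^*-z)$, the expected utility from $b_h$ is
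$$2\big[\Phi(z)+(z^*-z)\cdot\nabla\Phi(z)-\Phi(z^{-h})\big]\le2\big[\Phi(z^*)-\Phi(z^{-h})\big].$$
The right side is the expected utility from honesty. It is nonnegative because $\nabla\Phi\ge0$ and $z^*\ge z^{-h}$.

The expected payment is
$$2\big[\Phi(z^{-h})-\Phi(z)-(z^{-h}-z)\cdot\nabla\Phi(z)\big],$$
which is nonnegative by convexity. Finally, an honest agent's realized utility equals his rebate. ∎

### D.2. Proof of Corollary 1

The upper bound is Theorem 2. For the lower bound, set every value per click to one. Replacing skips by plays whose outcomes are ignored cannot lower welfare. So the $\Omega(\sqrt{KT})$ bound for Bernoulli bandits (Auer et al. 2002) applies. ∎

### D.3. Proof of Corollary 2

We may assume that $L$ exists. Draw $k\in\{0,\dots,L\}$ with probability $q_k$ proportional to $2^{-k}$, so that $2^{-k-1}\le q_k\le2^{-k}$. Play each arm $2n_k$ times, and call the resulting tapes $Y'$. Then run Figure 3 on fresh tapes in the remaining rounds, with $T_L$ reduced by $2Kn_k$.

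The analysis of the allocation in Appendix C still applies, since $T_L\ge10Kn_{L+J}$ and the audit still fits. The additional regret is at most
$$2K\,\mathbb En_k\le4K\sqrt{n_0n_L}=O(\sqrt{\Lambda KT}).$$
After averaging over $k$, the expected play counts are the gradient of the convex function
$$\bar\Phi(z)=\sum_\ell\tau_\ell\Phi_{n_\ell}(z)+\tau\sum_iz_i+\tfrac\varepsilon2\|z\|^2,$$
whose coefficients are known, nonnegative, and satisfy $\sum_\ell\tau_\ell+K\tau\le T$.

Let $p$ be the vector of averages of the tapes $Y'$. Put $V_k=\mathbb E[f_{n_k}(Y')-f_{n_{k-1}}(Y')\mid p]$, with $f_{n_{-1}}=0$. By telescoping,
$$\bar F(Y')=\frac{V_k}{q_k}\sum_{\ell\ge k}\tau_\ell+\tau\sum_iY'_{i,1}+\tfrac\varepsilon2\sum_iY'_{i,1}Y'_{i,2}$$
has mean $\bar\Phi(z)$. Replace the earlier rebate by $2(\bar F(Y')-\bar F(Y'^{-h}))$ and apply Lemma 1.

It remains to bound $\bar F$. At any level, Lemma 2(c) gives $|\mathbb E[\varphi\mid M,S]|\le3$. When all $M_j\le2n$, this conditional mean is within $8r$ of $\max_i\hat z_i$, because $|\psi(y)-y|\le3r|y|$ and $\hat z_i\le2$. Fact 2 then yields, for $\ell\le k$ and every $p$,
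$$\big|\mathbb E[f_{n_\ell}(Y')\mid p]-\max_ip_i\big|\le8r_\ell+d_\ell+16K\delta^2\le10r_\ell.$$
Thus $|V_k|\le30r_k$ for $k\ge1$, and $|V_0|\le3$. In both cases $|V_k|/q_k\le6$, so $|\bar F|\le8T$. ∎

### D.4. Proof of Corollary 3

Take $\Lambda=\lceil C\ln(K/\gamma)\rceil$, and let $n$ be the least integer with $r\le\gamma/16$. Then $n=O(\Lambda^3/\gamma^2)$ and $r\ge\gamma/32$. For a large enough universal $C$ we have $5K^3n\delta\le r$, so (1) holds.

Draw $2n$ samples of each arm. Play arm $i$ with probability $(1-r)w_i+rY_{i,1}/K$. By Theorem 1, the expected allocation is the gradient of
$$(1-r)\Phi_n(z)+\tfrac r{2K}\|z\|^2,$$
this function is convex, and the welfare loss is at most $12r\le\gamma$.

The statistic $F(Y)=(1-r)f_n(Y)+\frac r{2K}\sum_iY_{i,1}Y_{i,2}$ is unbiased for this potential. It is nondecreasing, and $|F|\le3$ by Lemma 2(c). Apply Lemma 1 with the rebate $2(F(Y)-F(Y^{-h}))$. ∎

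### D.5. Proof of Proposition 1

Let both click rates equal one, and let the bids be $(x,y)$. The first round is uniform. In the second round, ad 1 is shown with probability $\frac12+\frac{x-y}6$. Given that ad 1 is shown first, it is shown in the third round with probability
$$q(x,y)=x\Big[\tfrac23\cdot\tfrac{2+x}4+\tfrac13\big(\tfrac56-\tfrac y3\big)\Big]+(1-x)\Big[\tfrac13\cdot\tfrac{1+x}4+\tfrac23\big(\tfrac12-\tfrac y3\big)\Big].$$
By symmetry, the unconditional probability is $\frac12(q(x,y)+1-q(y,x))$. The expected numbers of clicks are therefore
$$N_1=\tfrac32+\tfrac5{12}(x-y)+\tfrac1{24}(x^2-y^2),\qquad N_2=3-N_1.$$
Under a truthful payment rule, $N$ would be a subgradient of the agent's honest expected utility. Being smooth, it would be the gradient of that function. But $\partial_yN_1-\partial_xN_2=(x-y)/12$, which is not identically zero. ∎
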